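# The Budget Equivalent of Unified Screening for Multiple Diseases

Claude

*Autonomous unpublished manuscript*

## Abstract

A unified screening program uses what it knows about one disease when deciding how to screen for another. Most health systems run separate programs instead. We ask how much additional budget makes separate programs as good as a unified one, and we determine the exact worst-case answer for independent diseases. Suppose that a fully adaptive unified policy brings a fraction $u$ of patients to the planning horizon. Then programs that never communicate can match its entire survival curve with $e^{\mu}\ln(1+\mu)/\mu$ times its resources, where $(1+\mu)e^{-\mu}=u$. This factor does not depend on the number of diseases, and no smaller factor is valid. It is about $1.22$ when $u=0.95$. If the unified policy only makes referrals, one risk threshold per disease suffices. We also find the sharp factor for two diseases, and give extensions to correlated risks and general disease progression.

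## 1. Introduction

Under competing risks, a timely diagnosis helps only if the patient survives every other disease. Narter et al. (2025) built a model of unified screening on this observation. For two diseases, they described the optimal referral rule and showed in simulations that it outperforms separate risk thresholds.

Unification requires shared records and joint guidelines. A health system could instead leave its programs separate and give them more money. We study the exchange rate between these options: **by what factor must the budgets of separate programs grow before they match every unified policy?**

For instance, suppose that everyone has the same small risk of each of very many diseases, and that the budget covers a fraction $u$ of all tests. A unified policy can protect a fraction $u$ of patients completely. Separate programs protect different patients against different diseases, so almost nobody survives. This persists for every budget multiplier below $1/u$. One might expect the required multiplier to grow with the number of diseases, since one failure among many programs is enough to lose a patient.

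In this paper, we show that it does not. The multiplier $1/u$ is insufficient, but an explicit function of $u$ alone suffices, and we prove that this function is optimal. The benchmark is the full joint screening and diagnosis problem, in which a result for one disease may change the test dates and diagnoses for all the others.

The proof has two parts. We first extract from the unified policy a single-disease program with an amplified chance of timely diagnosis. We then prove a sharp inequality for events in product spaces that determines how much amplification is needed. In its extremal case, patients have a Poisson number of high risks, and the unified policy serves those who have exactly one.

## 2. Related Work

From a medical perspective, Dow et al. (1999) showed that competing risks make disease-specific interventions complementary. Cevik et al. (2018) optimize screening for one disease under a budget, and Hajjar & Alagoz (2023) account for a coexisting chronic condition. Narter et al. (2025) formulate the joint problem that we use. Their structural results concern referrals to fixed schedules for two diseases, and their comparison of survival with independent screening is numerical.

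The closest worst-case analysis that we know is that of Essaidi (2026), who studies one-shot allocation of complementary resources under a different utility. At equal capacity, agencies with local information can lose a factor proportional to their number, or to the reciprocal of optimal welfare. That work recovers a constant fraction of the optimum through communication. Large losses from independence also occur for supermodular objectives (Agrawal et al., 2010). We allow no communication and find the capacity that recovers the whole optimum.

Comparing a simple policy that has extra resources with an optimal one is known as resource augmentation (Bulow & Klemperer, 1996; Roughgarden & Tardos, 2002). Three ingredients of our proofs also have precedents:

- Scaling probabilities and then sampling independently comes from randomized rounding (Raghavan & Thompson, 1987).
- One step of Lemma 4.2 is a form of the dispersive ordering of gamma distributions (Saunders & Moran, 1978).
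- Proposition 4.9 uses a version of the bound of Whittle (1980) and Brown & Smith (2013), expressed through surrogate costs as in Chawla et al. (2024).

We prove the forms that we need. Table 1 summarizes the comparison.

*Table 1: Comparison with the closest works.*

| Reference | Competing Risks | Results for Any $N$ | Adaptive Benchmark | Sharp Matching Budget |
|---|---|---|---|---|
| Narter et al. (2025) | Yes | No | No | No |
| Essaidi (2026) | No | Yes | No | No |
| Chawla et al. (2024) | No | Yes | Yes | No |
| This Work | Yes | Yes | Yes | Yes |

## 3. Problem Formulation

### 3.1. The Unified Screening Problem

**Diseases and Risks.** We use the model of Narter et al. (2025), with test accuracy constant over time. A patient has a risk vector $X\in[0,1]^N$. Given $X$, the diseases are independent, and the state $\Theta_n\in\{0,1\}$ of disease $n$ equals $1$ with probability $X_n$. If $\Theta_n=1$, an adverse event is due at a time $T_n\in\mathbb N_+$ drawn from a disease-specific law. Otherwise $T_n=\infty$.

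**Screening Targets.** The periods are $0,\dots,T_0-1$, with $T_0\ge2$. The $j$th test for disease $n$ returns $Y_{nj}\in\mathbb R$. Given $\Theta_n$, these results are i.i.d. and independent of $(X,T_n)$. Write
$$\omega_n=(X_n,\Theta_n,T_n,Y_{n1},\dots,Y_{nT_0}).$$
We say that *risks are independent* if $X_1,\dots,X_N$ are, as in the theory and main experiments of Narter et al. In that case the $\omega_n$ are independent.

**Policies.** In each period, a policy $\pi$ orders at most one test per disease, sees the results, and may issue diagnoses. It may use $X$, all results so far, all adverse events so far, and random coins. A diagnosis is final and ends testing for that disease. Its period is $t_n^*$, with $t_n^*=\infty$ if there is none.

**Objective.** Let $T_n^*=\infty$ if $t_n^*<T_n$, and $T_n^*=T_n$ otherwise. Put $T^*=\min_nT_n^*$ and $S_\pi(t)=\mathbb P_\pi\{T^*>t\}$. Each test for disease $n$ in a period before $T_n$ costs $c_n$, including the test that triggers a diagnosis. Let $C_n(\pi)$ be the expected cost for disease $n$, and let $F_n(\pi)=\mathbb P_\pi\{\Theta_n=0,\ t_n^*<\infty\}$ be its false positive rate. The joint problem is
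$$\max_\pi\ \mathbb E_\pi[\min\{T_0,T^*\}]=\sum_{t=0}^{T_0-1}S_\pi(t)\quad\text{s.t.}\quad\sum_nC_n(\pi)\le B,\quad F_n(\pi)\le\alpha_n\ \ \forall n.\tag{1}$$

**Referral Policies.** The *posterior rule* diagnoses disease $n$ at the first test after which the accumulated likelihood ratio is at least $\gamma_n(1-X_n)/((1-\gamma_n)X_n)$, for a fixed $\gamma_n\in(0,1)$. Under $\Theta_n=0$, this ratio is a nonnegative supermartingale. Ville's inequality therefore gives, for any way of ordering tests,
$$F_n\le\mathbb E\min\{1-X_n,\ X_n(1-\gamma_n)/\gamma_n\}\le1-\gamma_n.\tag{2}$$
A *referral policy* chooses a set of diseases from $X$, possibly at random. It screens each chosen disease on a given fixed schedule and uses the posterior rule.

### 3.2. The Matching Problem

A *program* for disease $n$ uses only the risk and history of that disease, together with private coins. An *independent policy* consists of one program per disease. We say that $\pi'$ **$\beta$-matches** $\pi$ if
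$$C_n(\pi')\le\beta C_n(\pi),\qquad F_n(\pi')\le\beta F_n(\pi),\qquad S_{\pi'}(t)\ge S_\pi(t)$$
for all $n$ and all $t<T_0$. In particular, $\pi'$ has at least the objective value of $\pi$ in (1).

Let $u(\pi)=S_\pi(T_0-1)$ be the probability of reaching the horizon. We seek the least $\beta$, as a function of $u(\pi)$, for which an independent $\beta$-match always exists.

## 4. The Optimal Matching Factor

For $u\in(0,1)$, define
$$\boxed{\ \beta^*(u)=\frac{e^{\mu}\ln(1+\mu)}{\mu},\qquad\text{where }\mu>0\text{ solves }(1+\mu)e^{-\mu}=u,\ }\tag{3}$$
and set $\beta^*(1)=1$. The quantity $u\beta^*(u)=(1+\mu)\ln(1+\mu)/\mu$ increases from $1$ as $\mu$ increases. Thus $u\beta^*(u)$ and $\beta^*(u)$ both decrease in $u$, and $\beta^*(u)>1/u$ for $u<1$.

Three lemmas lead to the main result. All proofs are in Appendix A. The first lemma amplifies the part of a unified policy that concerns one disease.

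**Lemma 4.1.** *For any law of $X$, any policy $\pi$, any $\beta\ge1$ and any $n$, there is a program for disease $n$ with cost at most $\beta C_n(\pi)$, false positive rate at most $\beta F_n(\pi)$, and*
$$\mathbb P\{T_n^*>t\mid\omega_n\}\ge\min\{1,\ \beta\,\mathbb P_\pi\{T_n^*>t\mid\omega_n\}\}\qquad\text{for all }t<T_0.\tag{4}$$
*If $\pi$ uses the posterior rule, so does this program.*

Running $\beta$ independent copies of a procedure turns a success probability $p$ into $1-(1-p)^\beta$, and the remaining failures accumulate across diseases. It matters that (4) reaches $1$ exactly. The next two lemmas determine how large $\beta$ must be.

**Lemma 4.2.** *Let $K$ be Poisson with mean $H$. Every event $\mathcal S$ of probability $u\in(0,1)$ satisfies*
$$\beta^*(u)\,\mathbb E[K\mathbf 1_{\mathcal S}]\ge H+\ln u.$$

**Lemma 4.3.** *Let $\omega_1,\dots,\omega_N$ be any independent random elements, and let $\mathcal S$ be an event of probability $u>0$ on the same space. If $\beta\ge\beta^*(u)$, then*
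$$\prod_{n=1}^N\mathbb E\min\{1,\ \beta\,\mathbb P(\mathcal S\mid\omega_n)\}\ge u.\tag{5}$$

Together they give the main result.

**Proposition 4.4.** *Suppose that risks are independent. For any number of diseases, every policy $\pi$ with $u(\pi)>0$ is $\beta^*(u(\pi))$-matched by an independent policy. If $\pi$ uses the posterior rule, so does the independent policy.*

Under the posterior rule, the error guarantee (2) is therefore retained. When $\gamma_n\ge1-\alpha_n$, only the budget in (1) needs to grow.

The factor is optimal, even if the unified policy only makes referrals and the separate programs may redistribute the budget.

**Proposition 4.5.** *Let $u\in(0,1)$ and $1\le\beta<\beta^*(u)$. There is an instance with independent risks and a referral policy $\pi$ with $u(\pi)=u$ for which the following holds. Every independent policy with total cost at most $\beta\sum_nC_n(\pi)$ and false positive rates at most $\beta F_n(\pi)$ has a strictly smaller objective value in (1).*

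When the benchmark is a referral policy, the matching programs have the threshold form used in practice.

**Proposition 4.6.** *Suppose that risks are independent and that $\pi$ is a referral policy with $u(\pi)>0$. There are constants $\zeta_n$ such that referring for disease $n$ when $X_n>\zeta_n$, with private randomization at equality, gives a survival curve at least $S_\pi$. Its cost for disease $n$ is at most $\beta^*(u(\pi))C_n(\pi)$.*

The examples behind Proposition 4.5 have many diseases. For two diseases, the case analyzed by Narter et al., the answer is also explicit.

**Proposition 4.7.** *For $N=2$, Propositions 4.4–4.6 hold with $\beta^*$ replaced by*
$$\beta_2(u)=\max\left\{\frac1u,\ \frac{2}{1+\sqrt u-\sqrt{1-u}}\right\}.$$

We next relax the two main assumptions. For correlated risks, the same formula applies at the lowest conditional survival probability, and average survival no longer gives any bound.

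**Proposition 4.8.** *Let $X$ have any law, and suppose that $\mathbb P_\pi\{T^*\ge T_0\mid X\}\ge\underline u>0$ almost surely. Then an independent policy $\beta^*(\underline u)$-matches $\pi$. In contrast, for every $\beta\ge1$ and $\varepsilon\in(0,1)$, some instance with correlated risks has a policy with $u(\pi)\ge1-\varepsilon$ and no independent $\beta$-match.*

Finally, we allow hidden progression, time-varying tests and treatment choices. In the *general model*, each disease is a finite-horizon controlled process with finitely many actions and standard Borel observations. Given the entire past, the law of its next observation depends only on its own history and action. A unified policy interleaves the $N$ processes and sees all their histories.

The terminal history of disease $n$ determines a survival indicator $Z_n\in\{0,1\}$ and a bounded resource vector $R_n\in\mathbb R_+^d$. Hidden states may be revealed after all decisions for this purpose. We assume that an idle program uses no resources. Let $v_n(r)$ be the supremum of $\mathbb EZ_n$ over programs with $\mathbb ER_n\le r$.

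**Proposition 4.9.** *In the general model, suppose that a unified policy has $\mathbb E\prod_nZ_n=u>0$ and $\mathbb ER_n\le r_n$, where each $r_n$ has positive coordinates. Then*
$$\prod_nv_n\big(\beta^*(u)\,r_n\big)\ge u.$$

## 5. Numerical Illustration

### 5.1. Setup

We evaluate the two sharp factors directly from their formulas, without simulation. We also evaluate the limit of the instances in Proposition 4.5. In that limit, a patient has a Poisson($\mu$) number of nearly certain diseases, and each can be caught by one test.

### 5.2. Results

*Table 2: Sharp matching factors for independent risks.*

| Survival $u$ | 0.99 | 0.95 | 0.90 | 0.75 | 0.50 |
|---|---|---|---|---|---|
| Two diseases, $\beta_2(u)$ | 1.055 | 1.142 | 1.225 | 1.464 | 2.000 |
| Any number, $\beta^*(u)$ | 1.082 | 1.221 | 1.365 | 1.832 | 3.144 |

At $u=0.95$, the limiting instance has $\mu\approx0.355$ and unscreened survival $0.701$. The unified policy reaches $0.95$ with $0.249$ tests per patient. Separate programs reach only $0.899$ with that budget, and they need $0.304$ tests per patient to catch up.

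Expanding (3) gives
$$\beta^*(u)=1+\sqrt{(1-u)/2}+O(1-u)\quad(u\to1),\qquad\beta^*(u)\sim\frac{\ln\ln(1/u)}{u}\quad(u\to0).$$
When few patients are lost, the largest possible budget advantage of unification thus scales as the square root of the remaining mortality.

## 6. Conclusion, Limitations, Future Research

For independent diseases, multiplying resources by $\beta^*(u)$ replaces all coordination between screening programs. This covers shared risk scores, shared test results and joint adaptation, and the factor cannot be reduced.

Several questions remain open. For fixed $N\ge3$, the sharp factor lies between $\beta_2$ and $\beta^*$, but we have not determined it. We do not claim that the factor in Proposition 4.8 is sharp. Proposition 4.9 matches survival at one chosen horizon, and we do not know whether one independent policy can match the whole curve in the general model. Our model also excludes tests that detect several diseases at once.

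## Impact Statement

These bounds can help compare the cost of integrating screening programs with the cost of expanding them. They concern population survival, so the matching policy need not help the same individuals. The extremal unified policies withhold screening from patients with several high risks and are not clinical recommendations.

## A. Proofs of the Statements in Section 4

### A.1. Proof of Lemma 4.1

Let $\xi$ consist of $(\omega_m)_{m\ne n}$ and the coins of $\pi$. Given $X_n$, it is independent of $\omega_n$. Run $\pi$ with the adverse event of disease $n$ suppressed. This run agrees with the true run before period $T_n$, and later periods do not affect $C_n$, $F_n$ or $T_n^*$.

A *record* is $h=(x,y_1,\dots,y_j)$ with $0\le j\le T_0$. Give the run the risk $x$ and a sequence of results beginning with $y_1,\dots,y_j$. Let $\tau_h$ and $\tau_h^+$ be the periods of its $j$th and $(j+1)$th tests for disease $n$. A test that never occurs has period $\infty$, and $\tau_h=-1$ if $j=0$. Let $e_h$ indicate a diagnosis after exactly $j$ tests. These quantities depend only on $h$ and $\xi$.

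Draw $\xi$ from its law given $X_n=x$, and define
$$A_h(t)=\beta\,\mathbb P\{\tau_h\le t\},\qquad D_h(t)=\beta\,\mathbb P\{\tau_h\le t,\ e_h=1\},\qquad M_h=A_h-D_h.$$
All three functions are nondecreasing. Put $d_h=D_h(T_0-1)$. If $hy$ extends $h$ by one result, then $A_{hy}(t)=\beta\,\mathbb P\{\tau_h^+\le t\}$ does not depend on $y$, and
$$A_{hy}(t+1)\le M_h(t).\tag{6}$$

**Truncation.** Set $\kappa_h=1$ when $j=0$, and recursively set $\kappa_{hy}=\kappa_h^+:=(\kappa_h-d_h)_+$. Define
$$A'_h=\min\{\kappa_h,A_h\},\qquad M'_h=\min\{\kappa_h^+,M_h\},\qquad D'_h=A'_h-M'_h.$$
If $\kappa_h^+=0$, then $D'_h=A'_h\le d_h$. If $\kappa_h^+>0$, then
$$D'_h=\min\{d_h,\ D_h+(M_h-\kappa_h^+)_+\}\ge D_h.\tag{7}$$
In both cases, $D'_h$ is nonnegative, nondecreasing and at most $d_h$.

**The program.** We arrange that, given $\omega_n$ consistent with $h$, the program reaches $h$ by period $t$ with probability $A'_h(t)$. This holds for $j=0$ because $\beta\ge1$.

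On reaching $h$ in period $s$, diagnose immediately with probability
$$\frac{D'_h(s)-D'_h(s-1)}{A'_h(s)-A'_h(s-1)}.$$
For $s=-1$, the diagnosis is issued in period $0$. The ratio lies in $[0,1]$ because $D'_h$ and $M'_h$ are nondecreasing.

If no diagnosis is made and $j<T_0$, draw $V$ uniformly from $(M'_h(s-1),M'_h(s)]$. Order the next test in the first period $t$ with $A'_{hy}(t)\ge V$, if there is one. By (6), $A'_{hy}(t+1)\le M'_h(t)$ for all $t$, so this period is later than $s$. Over all undiagnosed arrivals, $V$ has density $1$ on $(0,M'_h(T_0-1)]$. The next test therefore occurs by period $t$ with probability $A'_{hy}(t)$, as required.

**Resources.** Each increment of $A'_h$ is at most the corresponding increment of $A_h$. Given $\omega_n$, the probability of taking the $j$th test in any specified period before $T_n$ is thus at most $\beta$ times that under $\pi$. This gives the cost bound. Summing $D'_h\le d_h$ along the sequence of records gives the false positive bound.

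Under the posterior rule, $M_h=0$ at records that trigger a diagnosis, and $D_h=0$ at all others. These imply $M'_h=0$ and $D'_h=0$, respectively, so the rule is preserved.

**Diagnosis times.** Fix $\omega_n$, its records $h_0,\dots,h_{T_0}$, and $t\ge0$. Write
$$G_j=\sum_{i\ge j}D_{h_i}(t),\qquad G'_j=\sum_{i\ge j}D'_{h_i}(t).$$
We show by backward induction that $G'_j\ge\min\{\kappa_{h_j},G_j\}$, starting from the empty sums. Put $h=h_j$. Since a disease is diagnosed at most once, $G_{j+1}\le M_h(t)$, and hence $G_j\le A_h(t)$.

- If $G_{j+1}\ge\kappa_h^+$, then $M'_h(t)=\kappa_h^+$. Therefore $G'_j\ge D'_h(t)+\kappa_h^+=A'_h(t)\ge\min\{\kappa_h,G_j\}$.
- Otherwise $\kappa_h^+>0$, and (7) gives $G'_j\ge D_h(t)+G_{j+1}=G_j$.

The program diagnoses by period $t$ with probability $G'_0\ge\min\{1,G_0\}$. Moreover, $G_0$ is at least $\beta$ times the corresponding probability for the suppressed run. On $\{T_n\le t\}$, applying this at period $T_n-1$ gives (4). On $\{T_n>t\}$, the left side of (4) is $1$. $\square$

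### A.2. Proof of Lemma 4.2

Write $\beta=\beta^*(u)$ and $P_k(H)=e^{-H}\sum_{j\le k}H^j/j!$. This is the probability that a sum of $k+1$ independent unit exponentials exceeds $H$. It is log-concave in $H$, since
$$-\frac{P_k'(H)}{P_k(H)}=\frac{H^k/k!}{\sum_{j\le k}H^j/j!}$$
is nondecreasing. Define $H_k$ by $P_k(H_k)=u$. Then $H_0=-\ln u$, $H_1=\mu$, and $H_k$ increases to infinity. The lemma is immediate for $H\le H_0$.

For every $k\ge0$,
$$\mathbb E[K\mathbf 1_{\mathcal S}]\ge ku-\mathbb E(k-K)_+=ku-\sum_{j<k}P_j(H)=:L_k(H).$$
We have $L_0=0$. For $k\ge1$, we have $L_k'=P_{k-1}$, so $L_k$ is concave, and $L_k(H_{k-1})=L_{k-1}(H_{k-1})$.

We claim that
$$P_{k-1}(H_k)\ge e^{-\mu}\qquad(k\ge1).\tag{8}$$
Let $Y$ be a sum of $k-1$ independent unit exponentials, and put $V=e^{-(H_k-Y)_+}$. The function $\psi(v)=v(1-\ln v)$ is concave and strictly increasing on $(0,1]$. Conditioning on $Y$ gives $P_{k-1}(H_k)=\mathbb EV$ and $P_k(H_k)=\mathbb E\psi(V)$. Hence $\psi(e^{-\mu})=u=\mathbb E\psi(V)\le\psi(\mathbb EV)$, which proves (8).

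Log-concavity, (8) and $P_{k-1}(H_{k-1})=u$ now give
$$\frac{L_k(H_k)-L_{k-1}(H_{k-1})}{H_k-H_{k-1}}=\frac{1}{H_k-H_{k-1}}\int_{H_{k-1}}^{H_k}P_{k-1}\ \ge\ \int_0^1u^{1-s}e^{-\mu s}\,ds=\frac{\mu e^{-\mu}}{\ln(1+\mu)}=\frac1\beta.$$
Summing yields $\beta L_k(H_k)\ge H_k-H_0$ for all $k$. Thus $\beta L_k(H)\ge H-H_0$ at both ends of $[H_{k-1},H_k]$, and by concavity throughout that interval. These intervals cover $[H_0,\infty)$. $\square$

### A.3. Proofs of Lemma 4.3 and Proposition 4.4

The lemma is immediate for $u=1$. For $u<1$, put
$$\mathcal D_n=\{\beta\,\mathbb P(\mathcal S\mid\omega_n)<1\},\qquad p_n=\mathbb P(\mathcal D_n),\qquad b_n=\mathbb P(\mathcal S\cap\mathcal D_n).$$
The events $\mathcal D_n$ are independent, and the $n$th factor in (5) is
$$z_n=1-p_n+\beta b_n.\tag{9}$$
We have $\beta b_n\le p_n$. Also $p_n<1$, because $\beta\,\mathbb P(\mathcal S\mid\omega_n)$ has mean $\beta u>1$. Discard the indices with $p_n=0$, for which $z_n=1$.

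Let $\nu_n=-\ln(1-p_n)$. Independently of everything else, draw $J_n$ from the Poisson($\nu_n$) law conditioned to be positive. Its mean is $\nu_n/p_n$. The variables $K_n=J_n\mathbf 1_{\mathcal D_n}$ are then independent and Poisson($\nu_n$), and $\mathbb E[K_n\mathbf 1_{\mathcal S}]=b_n\nu_n/p_n$.

By (9), $z_n$ is a convex combination of $1-p_n$ and $1$, with weight $\beta b_n/p_n$ on $1$. Concavity of the logarithm gives
$$\ln z_n\ge-\nu_n+\beta\,\mathbb E[K_n\mathbf 1_{\mathcal S}].$$
Sum over $n$ and apply Lemma 4.2 to $K=\sum_nK_n$. This gives $\sum_n\ln z_n\ge\ln u$, proving Lemma 4.3.

For Proposition 4.4, let $\pi'$ consist of the programs from Lemma 4.1 with $\beta=\beta^*(u(\pi))$. Fix $t<T_0$, and let $\mathcal S=\{T^*>t\}$ under $\pi$. Since $\mathbb P(\mathcal S)\ge u(\pi)$, we have $\beta\ge\beta^*(\mathbb P(\mathcal S))$. Since also $\mathcal S\subseteq\{T_n^*>t\}$, inequalities (4) and (5) give
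$$S_{\pi'}(t)=\prod_n\mathbb P_{\pi'}\{T_n^*>t\}\ge\prod_n\mathbb E\min\{1,\beta\,\mathbb P(\mathcal S\mid\omega_n)\}\ge S_\pi(t).\qquad\square$$

### A.4. Proof of Proposition 4.5

Independently for each disease, let $X_n=\eta<1$ with probability $q$, and $X_n=0$ otherwise. Call a disease *flagged* if $X_n=\eta$. Let $T_n=1$ when $\Theta_n=1$, let $c_n=1$, and let tests reveal $\Theta_n$.

The policy $\pi$ serves patients with exactly one flag, and tests the flagged disease once in period $0$. It has no false positives. Its total cost and survival probability are
$$B=Nq(1-q)^{N-1},\qquad u(\pi)=(1-q\eta)^N+\eta B.$$
In this instance, the objective value of any policy $\pi'$ is $1+(T_0-1)u(\pi')$.

A timely diagnosis must be issued in period $0$. A program with no false positives cannot diagnose an untested flagged disease in that period. Its probability of survival from that disease is therefore at most $1-q\eta+\eta C_n$. By the AM–GM inequality, every admissible independent policy satisfies
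$$u(\pi')\le(1-q\eta+\beta\eta B/N)^N.\tag{10}$$

Take $\eta=1-1/N$ and $q=m/N$. As $N\to\infty$, $u(\pi)$ converges locally uniformly in $m$ to the strictly decreasing function $(1+m)e^{-m}$. For large $N$, we can therefore choose $m=m_N\to\mu$ so that $u(\pi)=u$ exactly. The right side of (10) then tends to $\exp(-\mu+\beta\mu e^{-\mu})$. This is less than $u=(1+\mu)e^{-\mu}$ precisely when $\beta<\beta^*(u)$. $\square$

Perfect tests are not essential. If a healthy patient tests positive with probability $\epsilon$, then $F_n(\pi)\le\epsilon$. Diagnoses without a test then add at most $\beta\epsilon/(1-\eta)$ to each factor in (10), so the strict inequality persists for small $\epsilon$.

### A.5. Proof of Proposition 4.6

Let $\beta=\beta^*(u(\pi))$, and let $\bar\rho_n(x)$ be the probability that $\pi$ refers for disease $n$ given $X_n=x$. Conditional on $\omega_n$, the probability under $\pi$ that $T_n^*>t$ is $0$, $1$ or $\bar\rho_n(X_n)$. Referring with probability $\rho_n=\min\{1,\beta\bar\rho_n\}$ therefore satisfies (4) and the cost bound. As in Section A.3, these referrals match the survival curve of $\pi$.

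For a referred patient with risk $x$, let $g_t(x)$ be the probability that $T_n\le t$ and the diagnosis is timely. Let $m(x)$ be the expected cost. Then $g_t$ is nondecreasing and $m$ is nonincreasing. These facts correspond to Lemmas B.4 and B.6 of Narter et al., and we check them under our cost convention.

The likelihood ratio threshold $a(x)$ decreases in $x$, while the disease probability increases. This proves the claim for $g_t$. For $m$, consider a test scheduled in period $s$. Let $e_\theta(x)$ be the probability, given $\Theta_n=\theta$, that no earlier result reaches the threshold. Both $e_0$ and $e_1$ are nonincreasing. Both equal $1$ for the first test, and $e_1\le e_0$ for later tests:

- If $a(x)\le1$, the last likelihood ratio is below $1$ whenever there is no crossing.
- If $a(x)>1$, the ratio exceeds $1$ at the first crossing, so $1-e_1\ge1-e_0$.

The probability of paying for this test is $(1-x)e_0(x)+x\,\mathbb P\{T_n>s\mid\Theta_n=1\}e_1(x)$, which is consequently nonincreasing.

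Now replace $\rho_n$ by the upper threshold rule $\rho_n^\dagger$ with the same mean. Their difference $\rho_n^\dagger-\rho_n$ has mean zero, is nonpositive below the threshold, and is nonnegative above it. Hence $\mathbb E[\rho_n^\dagger m]\le\mathbb E[\rho_nm]$ and $\mathbb E[\rho_n^\dagger g_t]\ge\mathbb E[\rho_ng_t]$ for all $t$. Since $\mathbb P\{T_n^*>t\}=\mathbb P\{T_n>t\}+\mathbb E[\rho_ng_t]$, the replacement does not reduce survival. $\square$

### A.6. Proof of Proposition 4.7

**Upper bound.** Since $\beta_2$ is decreasing, it suffices to prove (5) for $N=2$, $u<1$ and $\beta\ge\beta_2(u)$. Use the notation of (9), and put $f=1-u$. Then
$$b_n\ge p_n-f,\qquad b_1+b_2\ge u-(1-p_1)(1-p_2).\tag{11}$$
Define $\ell(p)=1-p+\beta(p-f)$. This function is increasing, $\ell(f)=u$, and $z_n\ge\ell(p_n)$.

*Case 1: $p_1p_2\ge f$.* We show that $\ell(p_1)\ell(p_2)\ge u$. By lowering $p_1$, we may assume that $p_1p_2=f$. The product is then affine in $p_1+p_2\in[2\sqrt f,1+f]$. Its values at the two ends are
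$$\ell(\sqrt f)^2=(1-\sqrt f)^2(1+\beta\sqrt f)^2\qquad\text{and}\qquad\ell(1)\ell(f)=\beta u^2.\tag{12}$$
The first is at least $u$ exactly when $\beta\ge2/(1+\sqrt u-\sqrt f)$. The second is at least $u$ exactly when $\beta\ge1/u$.

*Case 2: $p_1p_2<f$.* We have $z_1\ge1-p_1+b_1\ge u$, so $\beta z_1\ge1$. Also
$$z_1z_2=(1-p_1)(1-p_2)+\beta(1-p_2)b_1+\beta z_1b_2.$$
If $\beta(1-p_2)\ge1$, then (11) gives $z_1z_2\ge u$. By symmetry, we may assume that $\beta(1-p_n)<1$ for both $n$. This implies $p_n>f$.

By (11), $(b_1,b_2)$ dominates a point on the segment joining
$$\big(p_1(1-p_2),\ p_2-f\big)\qquad\text{and}\qquad\big(p_1-f,\ p_2(1-p_1)\big).$$
The product $z_1z_2$ is increasing and log-concave in $(b_1,b_2)$, so it suffices to check these endpoints. At the first, it equals
$$\big[1-p_1\big(1-\beta(1-p_2)\big)\big]\,\ell(p_2).$$
Raising $p_1$ to $f/p_2<1$ lowers this to $\ell(f/p_2)\ell(p_2)$, which is at least $u$ by Case 1. The other endpoint is symmetric.

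**Lower bound.** First use the instance of Section A.4 with $N=2$ and $\eta\to1$. Its survival probability tends to $1-q^2$, so we can choose $q\to\sqrt f$ with $u(\pi)=u$. The right side of (10) tends to the first quantity in (12).

For a second instance, change disease 1 so that it is always flagged, and make the test for disease 2 uninformative. Let $\pi$ test disease 1 exactly when disease 2 is not flagged. Its cost is $1-q$ and its survival probability is $1-q+q(1-\eta)^2$. Choose $q$ so that this equals $u$. An admissible independent policy has no false positives, so its survival probability is at most
$$\big(1-\eta+\beta\eta(1-q)\big)(1-q\eta).$$
As $\eta\to1$, this tends to $\beta u^2$. If $\beta<\beta_2(u)$, at least one of the two limits is below $u$. $\square$

### A.7. Proof of Proposition 4.8

Let $\pi'$ consist of the programs from Lemma 4.1 with $\beta=\beta^*(\underline u)$. Fix $t<T_0$, let $\mathcal S=\{T^*>t\}$ under $\pi$, and put $U=\mathbb P(\mathcal S\mid X)\ge\underline u$. Define
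$$z_n=\mathbb E\big[\min\{1,\beta^*(U)\,\mathbb P(\mathcal S\mid X,\omega_n)\}\,\big|\,X\big],\qquad w_n=\mathbb E\big[\min\{1,\beta\,\mathbb P(\mathcal S\mid\omega_n)\}\,\big|\,X\big].$$
The variable $w_n$ depends only on $X_n$. Conditional independence and (4) give $S_{\pi'}(t)\ge\mathbb E\prod_nw_n$. Lemma 4.3, applied given $X$, gives $\prod_nz_n\ge U$. In particular, $z_n\in[\underline u,1]$.

Let $d\mathbb Q=U\,d\mathbb P/\mathbb EU$. This changes the law of $X$ but leaves conditional laws given $X$ unchanged. Since $U\beta^*(U)\le\underline u\beta$,
$$\mathbb E_{\mathbb Q}\big[\beta^*(U)\,\mathbb P(\mathcal S\mid X,\omega_n)\,\big|\,\omega_n\big]=\frac{\mathbb E[U\beta^*(U)\,\mathbb P(\mathcal S\mid X,\omega_n)\mid\omega_n]}{\mathbb E[U\mid\omega_n]}\le\beta\,\mathbb P(\mathcal S\mid\omega_n).$$
Using concavity of $\min\{1,\cdot\}$ and then conditioning on $X_n$ gives $w_n\ge\mathbb E_{\mathbb Q}[z_n\mid X_n]$. Hence $\mathbb E_{\mathbb Q}\ln w_n\ge\mathbb E_{\mathbb Q}\ln z_n$. By Jensen's inequality,
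$$\frac{S_{\pi'}(t)}{S_\pi(t)}\ge\mathbb E_{\mathbb Q}\frac{\prod_nw_n}{U}\ge\exp\left(\mathbb E_{\mathbb Q}\ln\frac{\prod_nz_n}{U}\right)\ge1.$$

For the second claim, choose $u$ with $\beta^*(u)>\beta$. Draw the patient from the instance of Proposition 4.5 with probability $\varepsilon$, and otherwise set $X=0$. The unified policy now has survival probability at least $1-\varepsilon$ and spends nothing on the added patients. An independent $\beta$-match, restricted to the first group, would contradict Proposition 4.5. $\square$

### A.8. Proof of Proposition 4.9

Write $\beta=\beta^*(u)$ and $\bar v_n=v_n(\beta r_n)$. A program can run the unified policy while privately simulating the other diseases, so $\bar v_n\ge u>0$. The function $v_n$ is nondecreasing, and randomization makes it concave. It therefore has a supergradient $\bar v_n\lambda_n$, with $\lambda_n\ge0$, at the interior point $\beta r_n$.

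For $\theta\ge0$, let $W_n(h,\theta)$ be the largest conditional expectation of $\theta Z_n-\lambda_n\cdot R_n$ that a program can obtain from history $h$. It is defined by backward induction over finite action sets. The idle program and the supergradient inequality give, at the empty history,
$$W_n(\varnothing,0)=0,\qquad W_n(\varnothing,1/\bar v_n)\le1-\beta\lambda_n\cdot r_n.\tag{13}$$
The function $W_n(h,\cdot)$ is convex with slopes in $[0,1]$. Its right derivative is thus the distribution function of a variable $\Gamma_n(h)\in[0,\infty]$, and
$$W_n(h,\theta)=W_n(h,0)+\mathbb E(\theta-\Gamma_n(h))_+.$$

**Bounding the unified policy.** Fix $\theta\ge0$. With the $\Gamma_n(h_n)$ taken independent, define
$$\Phi(h_1,\dots,h_N)=\sum_nW_n(h_n,0)+\mathbb E\Big(\theta-\sum_n\Gamma_n(h_n)\Big)_+.$$
For each $n$, we can rewrite this as
$$\Phi=\sum_{m\ne n}W_m(h_m,0)+\mathbb E\,W_n\Big(h_n,\Big(\theta-\sum_{m\ne n}\Gamma_m(h_m)\Big)_+\Big).$$
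By the Bellman inequality for $W_n$, no action on disease $n$ increases $\Phi$ in expectation. Hence $\Phi$ is a supermartingale under the unified policy.

At a terminal history, $\Gamma_n$ is $0$ if $Z_n=1$ and $\infty$ otherwise. The terminal value of $\Phi$ is therefore $\theta\prod_nZ_n-\sum_n\lambda_n\cdot R_n$. Writing $\Gamma_n=\Gamma_n(\varnothing)$, $\Gamma=\sum_n\Gamma_n$ and $\Lambda=\sum_n\lambda_n\cdot r_n$, we obtain
$$\theta u-\mathbb E(\theta-\Gamma)_+\le\Lambda\qquad\text{for all }\theta\ge0.\tag{14}$$

**Applying the product inequality.** Let $\mathcal S$ be an event of probability $u$ on which $\Gamma$ takes its lowest values, with ties broken at random. Let $\theta^*\in[0,\infty]$ be the essential supremum of $\Gamma$ on $\mathcal S$. For finite $\theta\le\theta^*$, the left side of (14) equals $\mathbb E[\min\{\theta,\Gamma\}\mathbf 1_{\mathcal S}]$. Letting $\theta\uparrow\theta^*$ gives $\mathbb E[\Gamma\mathbf 1_{\mathcal S}]\le\Lambda$, with the convention $0\cdot\infty=0$.

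Put $a_n=\min\{1,\beta\,\mathbb P(\mathcal S\mid\Gamma_n)\}$ and $z_n=\mathbb Ea_n$. By (13),
$$1-\beta\lambda_n\cdot r_n\ge\mathbb E(1/\bar v_n-\Gamma_n)_+\ge\mathbb E[a_n(1/\bar v_n-\Gamma_n)]\ge z_n/\bar v_n-\beta\,\mathbb E[\Gamma_n\mathbf 1_{\mathcal S}].$$
Summing over $n$ yields $\sum_nz_n/\bar v_n\le N$. The AM–GM inequality and Lemma 4.3 then give $\prod_n\bar v_n\ge\prod_nz_n\ge u$. $\square$
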